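# A direct proof of FDR control for accumulation tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

When hypotheses come in a ranked list, an accumulation test rejects the longest initial segment on which the average of the transformed p-values is small. Li and Barber proved that these tests bound a modified false discovery rate (FDR) in finite samples, and that a corrected version bounds the FDR itself. Their proof randomizes the transformed p-values into Bernoulli variables, applies a supermartingale lemma of Barber and Candès, and removes the randomization with Jensen's inequality. We prove the same theorem, with the same assumptions and constants, directly from a telescoping sum. Every term is controlled by one observation: each of $j$ exchangeable nonnegative variables contributes, on average, at most a $1/j$ share of their total.

## 1 Introduction

In large testing problems, the analyst often knows in advance which hypotheses are most promising. If this knowledge is recorded as a ranking $H_1,\dots,H_n$, it is natural to reject $H_1,\dots,H_{\widehat k}$ for a cutoff $\widehat k$ chosen from the data. The cutoff should be large, subject to a bound on the false discovery rate (FDR) [5].

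The accumulation tests of Li and Barber [10] give each p-value a nonnegative score with mean one under the null, and use the running total of the scores to estimate the number of false positives. At a fixed cutoff this estimate is conservative in expectation. However, the test stops at a place where the estimate happens to be low. The main result of Li and Barber [10, Theorem 1] shows that a small additive correction pays for this selection.

The existing proof works by reduction to binary scores. In this paper we show that the reduction is unnecessary, and that the two facts previously needed in the binary case are instances of one elementary inequality, valid for all bounded scores.

**Outline** Section 2 defines the problem and the tests, and reviews earlier arguments. Section 3 states the theorem and compares the two proofs. Section 4 contains the complete proof, which relies on no result from the literature. Section 5 concludes.

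## 2 Problem and method

We work in the model of [10]. There are p-values $p_1,\dots,p_n\in[0,1]$ and a fixed set $\mathcal H_0\subseteq\{1,\dots,n\}$ of nulls. The null p-values are i.i.d. $\mathsf{Unif}[0,1]$ and independent of the non-null p-values, whose joint distribution is arbitrary. For a cutoff $k\in\{0,\dots,n\}$ and a constant $c>0$, write

$$\mathsf{FalsePos}(k)=\#\{i\le k: i\in\mathcal H_0\},\qquad \mathsf{FDP}(k)=\frac{\mathsf{FalsePos}(k)}{k},\qquad \mathsf{mFDP}_c(k)=\frac{\mathsf{FalsePos}(k)}{c+k}.$$

Throughout, $0/0=0$ and $a\wedge b=\min\{a,b\}$. The FDR and the modified FDR are the expectations of $\mathsf{FDP}$ and $\mathsf{mFDP}_c$ at the chosen cutoff.

**The family of methods** An *accumulation function* is a measurable $\mathsf h:[0,1]\to[0,\infty)$ with $\int_0^1\mathsf h(t)\,\mathsf dt=1$. Given a level $\alpha\in(0,1)$ and a constant $C>0$, the accumulation test and its corrected version use the cutoffs

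$$\widehat k_{\mathsf h}=\max\Big\{k\in\{1,\dots,n\}:\ \sum_{i=1}^k\mathsf h(p_i)\le\alpha k\Big\},\tag{1}$$

$$\widehat k^{+C}_{\mathsf h}=\max\Big\{k\in\{1,\dots,n\}:\ C+\sum_{i=1}^k\mathsf h(p_i)\le\alpha(1+k)\Big\},\tag{2}$$

where $\max\emptyset=0$. Examples include ForwardStop [7], SeqStep and SeqStep+ [3], and HingeExp [10].

### 2.1 Related work

Reverse-time martingales were brought to FDR theory by Storey et al. [13]. Barber and Candès [3] used one to treat SeqStep and SeqStep+, whose scores take two values. They bound the error by a ratio of the form $(1+j)/(1+B_1+\dots+B_j)$, with i.i.d. Bernoulli variables $B_i$. They then show that the ratio is a reverse supermartingale, and bound its initial mean by a binomial calculation. Li and Barber [10] reach general $\mathsf h$ by a coupling with this case. These two proofs are the closest to ours, and we take from them the first step, which bounds the error by a ratio.

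Among later work, Lei et al. [9] extend accumulation tests to interactively chosen orderings, again through optional stopping. Ramdas [12, Section 9.4] treats bounded accumulation tests by invoking the key lemma of [10]. Barber et al. [4] give a leave-one-out proof of FDR control for the knockoff filter. That argument avoids martingales, but it concerns binary signs and does not cover a general $\mathsf h$.

The symmetry fact that we use is also known. That a score divided by the average of exchangeable scores has mean at most one is the basis of conformal e-prediction [14, 2], and replacing one score by its upper bound is familiar from conformal risk control [1]. Vovk and Wang [15, Appendix A.1] use this symmetry to recover the binomial bound of Benjamini et al. [6]. For sums of bounded scores over a fixed set of hypotheses, bounds like (7) below appear in work on null proportion estimation by Meah and Döhler [11] and Ignatiadis et al. [8]. Our contribution is to show that the same symmetry also controls the data-dependent cutoff, through identity (5).

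## 3 Theoretical results

We prove the following result.

**Theorem 1** (Li and Barber [10, Theorem 1])**.** *In the model of Section 2, take any accumulation function $\mathsf h$, any $\alpha\in(0,1)$ and any $C>0$, and put $\mu=\int_0^1\mathsf h(t)\wedge C\,\mathsf dt$. Then*

$$\mathbb E\left[\mathsf{mFDP}_{C/\alpha}(\widehat k_{\mathsf h})\right]\le\frac\alpha\mu\qquad\text{and}\qquad\mathbb E\left[\mathsf{FDP}(\widehat k^{+C}_{\mathsf h})\right]\le\frac\alpha\mu.$$

*In particular, if $\mathsf h\le C$, then $\mu=1$ and both expectations are at most $\alpha$.*

Here $\mu>0$, because $\mathsf h$ is positive on a set of positive measure. The function $\mathsf h$ need not be bounded or monotone.

**Comparison to the existing proof** The table lists the steps of the proof in [10, Section 4.1 and Appendix A.1] and what becomes of each.

| Step in the existing proof | In this paper |
|---|---|
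| Bound the error by a ratio | Kept |
| Randomize each score into a Bernoulli variable, and build a filtration on the enlarged space | Not needed |
| Apply optional stopping, using the supermartingale property adapted from [3] | Lemma 1, applied to a telescoping sum |
| Bound the initial mean by the binomial calculation from [3] | Lemma 1 with $W=1$ |
| Remove the randomization by a conditional Jensen inequality | Not needed |

The telescoping sum is the usual proof of optional stopping, written out in one line. The saving comes from working with the scores themselves, and from replacing both imported facts by a single lemma.

## 4 Proofs

### 4.1 Proof of Theorem 1 (finite-sample FDR control)

Let $i_1<\dots<i_m$ be the positions of the nulls, and write $U_j=p_{i_j}$. Let $U_{m+1}$ be one more uniform variable, independent of all the p-values. Define

$$X_j=\mathsf h(U_j)\wedge C,\qquad S_j=X_1+\dots+X_j,\qquad R_j=\frac{1+j}{C+S_j},$$

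with $S_0=0$ and $R_0=1/C$. The $X_j$ are i.i.d., lie in $[0,C]$, and have mean $\mu$. The proof rests on the following inequality.

**Lemma 1.** *Let $1\le j\le m+1$. Let $W\ge0$ be a bounded function of the p-values and $U_{m+1}$ that is unchanged when $U_1,\dots,U_j$ are permuted. Then*

$$\mathbb E\left[W X_jR_{j-1}\right]\le\mathbb E[W].\tag{3}$$

The cases $j\le m$ will let us move from the random cutoff to the end of the list. The case $j=m+1$ will bound the ratio there.

*Proof of Lemma 1.* Since $X_j\le C$, we have $C+S_{j-1}\ge S_j$, and so $X_jR_{j-1}\le jX_j/S_j$. (Both sides vanish if $S_j=0$.) For $\ell\le j$, swapping $U_\ell$ with $U_j$ preserves $W$, $S_j$ and the joint distribution of all the variables. Hence

$$\mathbb E\left[WX_jR_{j-1}\right]\le j\,\mathbb E\left[W\frac{X_j}{S_j}\right]=\mathbb E\left[W\frac{X_1+\dots+X_j}{S_j}\right]\le\mathbb E[W].\qquad\square$$

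*Proof of Theorem 1.* Let $\widehat k$ be either cutoff, and let $V=\mathsf{FalsePos}(\widehat k)$.

**Step 1: the error is at most $\alpha R_V$.** Since $\mathsf h\ge0$, we have $S_V\le\sum_{i\le\widehat k}\mathsf h(p_i)$. If $\widehat k=0$, the error is zero. Otherwise, (1) gives $S_V\le\alpha\widehat k$ for the first cutoff, and (2) gives $C+S_V\le\alpha(1+\widehat k)$ for the second. In the respective cases,

$$\mathsf{mFDP}_{C/\alpha}(\widehat k)=\frac{\alpha V}{C+\alpha\widehat k}\le\alpha R_V,\qquad\quad \mathsf{FDP}(\widehat k)=\frac{V}{\widehat k}\le\frac{1+V}{1+\widehat k}\le\alpha R_V,\tag{4}$$

where the second chain uses $V\le\widehat k$. It remains to show that $\mathbb E[R_V]\le1/\mu$.

**Step 2: $\mathbb E[R_V]\le\mathbb E[R_m]$.** By definition, $(C+S_j)R_{j-1}=j+X_jR_{j-1}$ and $(C+S_j)R_j=j+1$. Subtracting,

$$R_{j-1}-R_j=\frac{X_jR_{j-1}-1}{C+S_j}.\tag{5}$$

Summing over $V<j\le m$ gives

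$$R_V-R_m=\sum_{j=1}^m W_j\,(X_jR_{j-1}-1),\qquad\text{where }W_j=\frac{\mathbb 1\{V<j\}}{C+S_j}\in[0,1/C].\tag{6}$$

Now $V<j$ holds exactly when $\widehat k<i_j$, that is, when the inequality defining $\widehat k$ fails at every $k\ge i_j$. For each such $k$, the sum $\sum_{i\le k}\mathsf h(p_i)$ contains all of $\mathsf h(U_1),\dots,\mathsf h(U_j)$, so it is unchanged when $U_1,\dots,U_j$ are permuted. The same is therefore true of $W_j$. By Lemma 1, every term of the sum in (6) has expectation at most zero.

**Step 3: $\mathbb E[R_m]\le1/\mu$.** Since $X_{m+1}$ is independent of $R_m$, Lemma 1 with $j=m+1$ and $W=1$ gives

$$\mu\,\mathbb E[R_m]=\mathbb E[X_{m+1}R_m]\le1.\tag{7}$$

This completes the proof. $\square$

*Remark* 1. Steps 2 and 3 apply unchanged to any cutoff $\max\{k:\sum_{i\le k}\mathsf h(p_i)\le a_k\}$ with fixed thresholds $a_k$. Since truncating the scores can only increase the ratio, these steps also prove the key lemma of Li and Barber [10, Lemma 3].

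## 5 Conclusion

We have derived both finite-sample guarantees for accumulation tests from identity (5) and the symmetry bound (3). The proof shows what each ingredient is for. The correction $C$ stands in for the one score missing from the denominator of $X_jR_{j-1}$, which is why the scores are truncated at $C$. Exchangeability of the nulls ensures that choosing the cutoff from the data does not raise the mean of the ratio above its value at the end of the list. Independence, beyond exchangeability, is needed only to factor the expectation in (7).

Li and Barber also give a separate bound for the HingeExp function, and conjecture a bound under a second-moment condition on $\mathsf h$ [10, Lemma 1 and Conjecture 1]. Those statements concern untruncated scores, and our argument does not address them.
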